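# Convergence of Spatial Model Checking on Digitised Rational Polyhedra: Decidable in the Plane, Undecidable in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments suggest that the minimal model of an image modulo Compatible Path (CoPa) bisimilarity stops changing once the resolution is high enough. We study this question for scenes composed of rational polyhedra. In the plane, the verdict of every reachability formula is an ultimately periodic function of the resolution, and its convergence is decidable. In three dimensions, when each voxel records a mean density, one polyhedral solid with two marker boxes can make the minimal models follow any computable binary sequence, up to repetitions. A single formula and a single narrow intensity window suffice. Convergence is therefore $\Sigma^0_2$-complete, and no sufficient resolution can be computed even when convergence is guaranteed. When each voxel records the colour of its centre, convergence of verdicts is again undecidable from dimension three, and exactly from dimension four for scenes without lower-dimensional parts. For centre sampling in unrestricted dimension, the sets of resolutions at which a formula is satisfied are precisely the sets decidable in deterministic linear space.

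## 1. Introduction

In spatial model checking, formulas of a modal logic with reachability are evaluated on the points of a space [CLLM16]. A principal application is the analysis of medical images, where the points are voxels and the atomic propositions are thresholds on intensities [BCLM19].

Ciancia, Groote, Latella, Massink and de Vink [CGL+26] speed up this analysis by first minimising the image modulo CoPa-bisimilarity, which preserves the reachability logic ICRL. They evaluate the method on three planar pictures, each at six or seven resolutions. For two of the pictures the size of the minimal model never changes. For the third it is constant from 1080 lines onwards. This is why their speed-up grows with the resolution.

These observations raise a question about spatial model checking itself. A user is interested in the object that was imaged, whereas the model checker sees one digitisation of it. Does the verdict settle as the resolution grows, and can one tell which resolution is enough?

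We answer this question for scenes composed of finitely many rational polyhedra, under two standard models of image acquisition. In a *sampled* scene, a pixel takes the colour of its centre. In an *averaged* scene, a pixel records its mean density, which is then thresholded. Averaging produces the partial-volume effect familiar from medical imaging. We call a sampled scene *solid* if it has no lower-dimensional parts.

**Convergence.** The following table gives the status of the problem of deciding, for a scene of dimension $d\ge2$ and a formula, whether the verdict is eventually constant (Theorem 3.2 and Corollary 4.9).

| Rational polyhedral scenes | Decidable | $\Sigma^0_2$-complete |
|---|---|---|
| averaged | $d=2$ | $d\ge3$ |
| sampled | $d=2$ | $d\ge3$ |
| sampled and solid | $d\le3$ | $d\ge4$ |

The main result is Theorem 4.7. For every computable binary sequence it constructs a three-dimensional averaged scene whose minimal models switch between two fixed six-point models as the sequence prescribes. The scene consists of a solid of uniform density and two marker boxes. The thresholds are fixed, and select a narrow window around mid-grey. The formula that separates the two models is the first maze formula of [CGL+26].

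No material in this scene has a density inside the window. The paths found by the formula consist entirely of partial-volume voxels. Thus the artefacts of digitisation can carry out arbitrary computations, with the resolution determining the available memory.

**Spectra.** We also determine which dependencies on the resolution are possible at all. For sampled scenes of unrestricted dimension, the sets of resolutions at which a formula is satisfied are exactly the sets decidable in deterministic linear space (Theorem 5.1). For example, there is a polyhedral maze that can be solved precisely at the prime resolutions.

**Related work.** Convergence under grid refinement is a central theme of digital geometry [KR04]. The sampling theorems of Pavlidis and Serra [Pav82, Ser82] guarantee that a planar shape with a sufficiently regular boundary keeps its topology on a fine grid. There are versions for area thresholds [LCG98] and for suitable reconstructions in three dimensions [SLS07]. Their regularity assumptions exclude edges and corners. Reachability on polyhedra without digitisation is studied in [BBC+24], and the connectivity of a single thin digital plane in [BJJP13].

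Properties of the lattice points of a dilated rational polyhedron are ultimately periodic whenever they are definable in Presburger arithmetic; see [BGW17] for general results of this kind. Our results locate the dimension at which reachability ceases to behave in this way. We know of no earlier undecidability result for the digitisations of a fixed polyhedron.

Several ingredients are classical. We code counters by prime powers, following Minsky and Conway [Min67, Con72]. We use the observation that deterministic computations can be followed by undirected reachability [LP82]. Machines have been simulated in three-dimensional geometry by piecewise constant flows [AMP95] and by light rays [RTY94]. In those settings the dynamics is part of the input, whereas here it has to be created by the grid. The term *spectrum* is borrowed from finite model theory [JS74].

Section 2 fixes the terminology. Section 3 treats the decidable cases, and Section 4 encodes counter machines as scenes. Section 5 characterises the spectra, and Section 6 concludes.

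## 2. Preliminaries

All closure models in this paper are finite and symmetric. We therefore take a *model* to be a finite undirected graph whose points are coloured. Formulas are those of finitary ICRL,

$$\Phi ::= c\mid\neg\Phi\mid\Phi_1\wedge\Phi_2\mid\zeta\,\Phi_1[\Phi_2],$$

where $c$ is a colour. A point $x_0$ satisfies $\zeta\,\Phi_1[\Phi_2]$ if there is a path $x_0,\dots,x_\ell$, with $\ell\ge0$, such that $x_\ell$ satisfies $\Phi_1$ and all earlier points satisfy $\Phi_2$. On symmetric models, the forward and backward modalities of ICRL both reduce to this one.

Two points are CoPa-bisimilar exactly when they satisfy the same formulas [CLMV25]. The *minimal model* has the equivalence classes as its points, two classes being adjacent if they have adjacent members. A point and its class satisfy the same formulas [CGL+26].

A *region* is a maximal connected set of points of one colour. Contracting every region gives the *region graph*. Paths project to the region graph, and paths of regions can be lifted from any starting point. By induction on formulas, a point and its region satisfy the same formulas. Hence the region graph determines the minimal model.

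**Definition 2.1 (Scene).** Let $\Omega\subseteq\mathbb R^d$, with $d\ge2$, be an axis-parallel box with integer corners. Let $h_1,\dots,h_m$ be affine forms with integer coefficients that define distinct hyperplanes, including those bounding $\Omega$. A *cell* is a non-empty set consisting of all points of $\Omega$ with given signs of $h_1,\dots,h_m$. A *chamber* is a cell of dimension $d$.

1. A *sampled scene* assigns a colour to each cell. It is *solid* if every point lies in the closure of a chamber of its own colour.
2. An *averaged scene* assigns a rational density to each chamber. It also has a *quantiser*, which partitions $\mathbb R$ into finitely many intervals with rational endpoints and gives each interval a colour.

**Definition 2.2 (Image and spectrum).** The *image* $\mathcal S_n$ of a scene $\mathcal S$ at resolution $n\ge1$ is obtained by dividing $\Omega$ into closed cubes of side $1/n$, called *pixels* in every dimension. Distinct pixels are adjacent if they intersect. A pixel takes the colour of its centre if $\mathcal S$ is sampled, and the colour of its mean density if $\mathcal S$ is averaged.

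The *verdict* of $\Phi$ at resolution $n$ is positive if some pixel of $\mathcal S_n$ satisfies $\Phi$. The set of all such $n$ is the *spectrum* $\mathrm{Spec}(\mathcal S,\Phi)$. The verdict *converges* if the spectrum is finite or cofinite.

In the plane this is the 8-adjacency of [CGL+26]. Since images are connected, statements about all pixels can also be expressed as verdicts. All our lower bounds use the formula

$$\Phi_{\rm maze}=\zeta\,\mathit{green}[\mathit{white}]\ \wedge\ \zeta\,\mathit{blue}[\mathit{white}].$$

Its verdict is positive exactly when some white region is adjacent to both a blue and a green pixel.

When discussing $\mathcal S_n$ we use *grid coordinates*, obtained by multiplying all coordinates by $2n$. Pixels then have side $2$. We identify them with their centres, which are the *odd vectors*, that is, the vectors of odd integers. Distances are measured in the maximum norm, so adjacent pixels are at distance $2$. Integer points of the scene become vectors of even integers.

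**Example 2.3.** On the unit square, colour a point white if $2|y-\frac12|\le|x-\frac12|$. Colour the remaining points blue if $y>\frac12$ and green otherwise. This sampled scene is solid. For odd $n$, the middle row of pixels is white and separates blue from green. For even $n$, the four central pixels are blue and green. Hence the spectrum of $\mathit{blue}\wedge\zeta\,\mathit{green}[\mathit{blue}]$ is the set of even numbers.

A set of positive integers is *effectively ultimately periodic* if one can compute a threshold, a period valid beyond that threshold, and the membership of each number. We use three standard facts.

- **(F1)** A set of numbers defined by a Presburger formula is effectively ultimately periodic [GS66].
- **(F2)** The set of $n$ for which $(\{0,\dots,n\},<)$ satisfies a given monadic second-order sentence is effectively ultimately periodic [Büc60].
- **(F3)** Given closed convex rational polyhedra $F_1,\dots,F_k$ and an integer $r$, one can compute $r'$ and $n_0$ with the following property. If $n\ge n_0$ and a point is within distance $r$ of every $2nF_i$, then $\bigcap_iF_i$ is non-empty and the point is within distance $r'$ of $2n\bigcap_iF_i$.

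For a non-empty intersection, (F3) is Hoffman's error bound [Hof52]. For an empty intersection it follows from Farkas' lemma.

## 3. Periodicity in Low Dimensions

In this section we show that verdicts are ultimately periodic whenever the artefacts of digitisation stay close to a one-dimensional set. We first locate the artefacts.

Let $a_j$ be the linear part of $h_j$, and put $a=\max_j\|a_j\|_1$. In grid coordinates, the $j$-th hyperplane is the zero set of

$$H_j(z)=a_j\cdot z+2n\,h_j(0).$$

It meets the interior of pixel $z$ only if the integer $H_j(z)$ satisfies $|H_j(z)|<a$. So, for both kinds of scene, the colour of $z$ is a computable function of the values $H_j(z)$ truncated to $[-a,a]$. This function does not depend on $n$.

Call a pixel *deep* if $|H_j(z)|\ge2a$ for all $j$. Call it *anchored* to a chamber if a path of one colour, with at most $a$ steps, joins it to a deep pixel of that chamber.

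**Lemma 3.1.** *Pixels anchored to the same chamber lie in the same region. Moreover, one can compute $r$ and $n_0$ such that, for $n\ge n_0$:*

1. *every chamber contains a deep pixel;*
2. *every unanchored pixel is within distance $r$ of a cell of dimension at most $d-1$;*
3. *if the scene is sampled and solid, every unanchored pixel is within distance $r$ of a cell of dimension at most $d-2$.*

*Proof.* Consider the segment between two deep pixels of a chamber. Along it, each $H_j$ keeps its sign and has absolute value at least $2a$. The pixels that meet the segment therefore lie in the closure of the chamber and have its colour. They form a connected set, which proves the first assertion.

For (1), take a pixel containing a fixed rational point of the chamber and let $n$ grow.

Call the $j$-th hyperplane *near* $z$ if $|H_j(z)|<2a+2a^2$. An unanchored pixel is not deep, so it has a near hyperplane. Applying (F3) to this hyperplane and $\Omega$ gives (2).

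For (3), suppose that only the $j$-th hyperplane is near $z$. By solidity, $z$ lies in the closure of a chamber of its own colour. Take $a$ steps into that chamber, away from the hyperplane, along a coordinate in which $a_j$ is non-zero. Each step increases $|H_j|$ by at least $2$. Every other form changes by at most $2a^2$ in total. The walk thus keeps its colour and ends in a deep pixel. Consequently an unanchored pixel has two near hyperplanes, and (F3) gives (3). ∎

**Theorem 3.2.** *Let $\mathcal S$ be a planar scene, sampled or averaged, or a solid sampled scene of dimension three. Then $\mathrm{Spec}(\mathcal S,\Phi)$ is effectively ultimately periodic for every formula $\Phi$. In particular, convergence of the verdict is decidable for these scenes.*

*If $\mathcal S$ is planar, sampled and solid, then the sequence of minimal models is itself ultimately periodic up to isomorphism.*

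*Proof.* Finitely many resolutions can be checked directly, so let $n$ be large. By Lemma 3.1, every unanchored pixel is within distance $r$ of a one-dimensional cell.

Let $D$ be a common denominator of the coordinates of all zero-dimensional cells. A *name* is a triple $(e,i,o)$ such that

$$z=2(n-i)P+2iP'+o$$

is a pixel of the image. Here $e$ is a one-dimensional cell with endpoints $P$ and $P'$, the index $i$ lies in $\{0,\dots,n\}$, and $o$ ranges over a fixed finite subset of $\frac1D\mathbb Z^d$. Choose this subset so that every unanchored pixel and each of its neighbours has a name.

Define a model $G_n$ whose points are the names and the chambers, with their evident colours. It has the following edges:

- two names are adjacent if their pixels are equal or adjacent;
- a name is adjacent to each chamber to which its pixel is anchored;
- two chambers are adjacent if some pixels anchored to them are equal or adjacent.

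Say that a pixel is represented by its names and by the chambers to which it is anchored. Every pixel has a representative, and its representatives are pairwise adjacent and have its colour. Adjacent pixels have equal or adjacent representatives. Conversely, each point of $G_n$ represents pixels of exactly one region, and adjacent points give equal or adjacent regions. Hence $G_n$ and $\mathcal S_n$ have isomorphic region graphs.

We claim that $G_n$ is definable in monadic second-order logic over finitely many copies of $(\{0,\dots,n\},<)$, uniformly in $n$.

Whether $z$ is an odd vector depends only on $e$, $o$ and the residues of $i$ and $n$ modulo $D$. For a bounded displacement $o'$ we have

$$H_j(z+o')=2(n-i)h_j(P)+2i\,h_j(P')+a_j\cdot(o+o').$$

Since $e$ is a cell, $h_j(P)$ and $h_j(P')$ do not have opposite signs. The truncation of this value to $[-2a,2a]$ therefore depends on $i$ and $n$ only through $\min(i,C)$ and $\min(n-i,C)$, for a computable constant $C$. It follows that being a name, the colour of a name and its anchoring are all definable.

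Two names on the same cell can be adjacent only if their indices differ by a bounded amount. Their adjacency is then determined by that difference and their offsets. By (F3), names on different cells can be adjacent only at bounded distance from a common endpoint, which again leaves finitely many cases. Finally, adjacency of two chambers is a Presburger condition on $n$, so (F1) applies. This proves the claim.

Every ICRL formula is expressible in monadic second-order logic, and (F2) gives the first assertion.

For a solid planar scene, Lemma 3.1(3) allows us to use only names with $i\in\{0,n\}$. Then $G_n$ has bounded size, and the description above shows that its isomorphism type is ultimately periodic. ∎

## 4. From Counter Machines to Scenes

The idea of the encoding is as follows. Suppose that a solid of density $1$ has a face in the plane $z=Ay$, where $A\ge5$ is odd. Along this face, the pixels with mean density $\frac12$ are those whose centres lie in the plane. They form parallel rows, given by $y=t$ and $z=At$ for odd $t$, and different rows do not touch. The index $t$ can serve as a register whose capacity grows with the resolution. Where two faces cross, their rows are joined according to an arithmetic condition on the indices.

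We first show that such conditions suffice for computation. We then realise them geometrically.

### 4.1. Encoding counter machines as networks

**Definition 4.1 (Network).** A *network* consists of a positive integer $\Lambda$, a finite set of *locations* with two distinguished members $s\ne f$, and finitely many labelled edges between distinct locations.

For $n\ge1$, it defines an undirected graph $\Gamma_n$. The vertices are the pairs $(v,t)$, where $v$ is a location and $t$ is odd with $0<t<2n\Lambda$. An edge from $v$ to $w$ has one of two kinds of label.

1. A *range* $[\lambda,\lambda']$, with integers $0\le\lambda<\lambda'\le\Lambda$, joins $(v,t)$ to $(w,t)$ whenever $2n\lambda<t<2n\lambda'$.
2. A *contact* $(A,B)$, with odd integers $A,B\ge5$, joins $(v,t)$ to $(w,t')$ whenever $|At-Bt'|\le2$.

The network *accepts* $n$ if $(s,1)$ is connected in $\Gamma_n$ to some $(f,t)$.

We use the following observation twice.

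**(D)** In a directed graph of out-degree at most one, every vertex joined to a sink by an undirected path has a directed path to that sink.

Indeed, the set of vertices with a directed path to the sink is closed under edges in both directions.

**Lemma 4.2.** *From a program for a total function $\beta:\mathbb N\to\{0,1\}$ one can construct a network with the following properties.*

1. *It accepts $n$ if and only if $\beta(\kappa(n))=1$, where $\kappa$ is a non-decreasing function that maps the powers of two onto $\mathbb N$.*
2. *The vertex $(f,3)$ exists and is not connected to $(s,1)$, for every $n$.*
3. *Its labels are bounded by an absolute constant, and it has an isolated location other than $s$ and $f$.*

*Proof.* A counter machine has instructions of two forms: "increment a counter and go to $w$", and "if a counter is zero go to $w$, otherwise decrement it and go to $w'$". Two counters suffice to simulate a Turing machine [Min67]. We can therefore construct a machine that starts in a state $s$ with two empty counters and runs forever, in non-empty finite stages $0,1,2,\dots$. Throughout stage $i$ it holds the bit $\beta(i)$ in its finite control, while it computes $\beta(i+1)$.

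Add a third counter as a clock. It is incremented three times at the start and once after every original instruction. Code the counter values $c_1,c_2,c_3$ by

$$t=7^{c_1}13^{c_2}31^{c_3},$$

and put $\Lambda_0=7\cdot13\cdot31$ and $\Lambda=3\Lambda_0$. Let $\kappa(n)$ be the stage containing the first increment that takes the code above $2n\Lambda_0$.

The function $\kappa$ is non-decreasing, and $\kappa(1)=0$ because $31^3>2\Lambda_0$. Every later stage contains a clock increment. Since $31>2\cdot13$, this increment raises the largest code seen so far from some $m>2\Lambda_0$ to more than $2m$. There is a power of two $n$ with $m<2n\Lambda_0\le2m$, and $\kappa(n)$ is the stage in question.

The locations of the network are the states of the machine, the location $f$, one isolated location, and the auxiliary locations introduced below. Consider the instruction at a state $v$, and let $p$ be the prime of its counter.

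*Increment.* Add an edge with range $[0,\Lambda_0/p]$ from $v$ to a fresh location, and a contact $(5p,5)$ from there to $w$. Together they link $(v,t)$ to $(w,pt)$ whenever $pt<2n\Lambda_0$. If the bit of $v$ is $1$, also add an edge with range $[\Lambda_0/p,\Lambda]$ from $v$ to $f$.

*Decrement.* Add a contact $(5,5p)$ from $v$ to $w'$. It links $(v,t)$ to $(w',t/p)$ whenever $p$ divides $t$.

*Zero test.* Consider each residue $r$ modulo $3p$ with $r\equiv1\pmod3$ and $p\nmid r$. Choose an odd $A$ with $5\le A\le6p+3$ and $Ar\equiv2\pmod{3p}$. Add a fresh location $u$, with contacts $(A,3p)$ from $v$ to $u$ and from $w$ to $u$.

For each $\tau$, at most one odd $t$ satisfies $|At-3p\tau|\le2$. So $u$ can only link $(v,t)$ to $(w,t)$. Suppose that $t\equiv1\pmod3$. Then $At-3p\tau$ is even and congruent to $2$ modulo $3$. The inequality therefore forces $At-3p\tau=2$, and hence $t\equiv r\pmod{3p}$. Conversely, if $t\equiv r$ and $t<2n\Lambda_0$, then $\tau=(At-2)/(3p)$ is odd, positive and less than $3t$, so the link exists.

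Now suppress the auxiliary locations. All three primes are congruent to $1$ modulo $3$, so every link preserves $t$ modulo $3$. This proves (2).

On the vertices with $t\equiv1\pmod3$, orient each link as its instruction does, and orient the links with $f$ towards $f$. Every vertex then has out-degree at most one, and the vertices $(f,t)$ are sinks. The directed path from $(s,1)$ follows the run until an increment would take the code above $2n\Lambda_0$. It then moves to $f$ if the current bit is $1$, and stops otherwise. Now (D) gives (1). Property (3) holds by construction. ∎

### 4.2. Encoding networks as solids

**Definition 4.3 (Plate).** A *plate* is a parallelogram $\{O+yu : O\in I,\ \lambda\le y\le\lambda'\}$ in $\mathbb R^3$. Its *spine* $I$ is a segment with integer endpoints. Its *range* $[\lambda,\lambda']$ has integer endpoints and is $[0,\Lambda]$ unless stated otherwise. There are three kinds of plate, each with an integer *pitch* $A\ge5$.

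| Kind | Direction of $I$ | Vector $u$ | Pitch | Plane, with the origin on $I$ |
|---|---|---|---|---|
| X | $(1,0,0)$ | $(0,1,A)$ | odd | $z=Ay$ |
| Y, with sign $\sigma=\pm1$ | $(0,1,0)$ | $(\sigma,0,A)$ | odd | $z=\sigma Ax$ |
| R | $(1,0,1)$ | $(0,1,A)$ | even | $z-x=Ay$ |

Two plates *cross* if their spines meet at an integer point interior to both. We allow an X-plate to cross any Y-plate. We allow an R-plate of pitch $A$ to cross a Y-plate of pitch $B$ and sign $\sigma$ if $A=B-\sigma$.

In grid coordinates, the pixel centres on a plate form *rows*. There is one row for each odd $t$ with $2n\lambda<t<2n\lambda'$, lying on the segment $2nI+tu$. Each row is connected, and different rows of one plate are not adjacent.

At a crossing, row $t$ of an X-plate of pitch $A$ and row $t'$ of a Y-plate of pitch $B$ are called *partners* if $|At-Bt'|\le2$. For $A=B$ this means $t=t'$. At a crossing of an R-plate with a Y-plate, rows are partners if they have the same index.

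A *bridge* consists of an R-plate crossed by two Y-plates. If two odd numbers $B,B'\ge5$ differ by at most $2$, there are signs with $B-\sigma=B'-\sigma'\ge6$. So there is a bridge whose Y-plates have pitches $B$ and $B'$. A bridge *joins* two distinct X-plates if one of its Y-plates crosses the first and the other crosses the second.

Given a network from Lemma 4.2, we choose plates as follows. Each location gets an X-plate of pitch $5$, called its *bus*. Each edge from $v$ to $w$ gets a chain that leads from the bus of $v$ to the bus of $w$ and alternates between bridges and fresh X-plates.

- For a range, the chain has two bridges. All its X- and Y-plates have pitch $5$, and the X-plate in the middle has the given range.
- For a contact $(A,B)$, the bridges starting from $v$ change the pitch, by at most $2$ each, until they reach a fresh X-plate of pitch $A$. The bridges starting from $w$ do the same until they end in a Y-plate of pitch $B$. These two plates cross. At every other crossing of an X-plate and a Y-plate, the pitches are equal.

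To position the spines, use coordinates with respect to the basis $(1,0,0)$, $(0,1,0)$, $(1,0,1)$ of $\mathbb Z^3$. A line in one of these directions is specified by its other two coordinates. We assign them as follows.

- Each X-plate gets its own second and third coordinates.
- Each R-plate gets its own first and second coordinates.
- Each Y-plate takes its third coordinate from the unique X-plate it must cross, and its first coordinate from its R-plate.

The freely chosen values are distinct multiples of a large integer $K$. The lines then meet exactly in the prescribed pairs, and at distinct points. Cut each line to a segment that extends at least $K$ beyond all its crossings and has length at least $K$.

Each plate stays within a distance of its spine that is independent of $K$. For large $K$, plates therefore come close to each other only around their crossings. These places are far from each other and from the ends of the spines.

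Finally, we place two *markers*. The blue box is $[0,1]\times[-1,0]\times[-1,6]$, relative to the end of the spine of the bus of $s$ with the smaller $x$-coordinate. The green box is $[0,1]\times[0,\Lambda]\times[-1,5\Lambda+1]$, relative to the end of the spine of the bus of $f$ with the larger $x$-coordinate. At every resolution, the blue box is adjacent to row $1$ of its bus and to no other row. The green box is adjacent to all rows of its bus and to no others. Let $\Omega$ contain the plates and markers with a wide margin.

**Definition 4.4 (Encoding).** The averaged scene $\mathcal S^{\rm av}$ has density $2$ in the blue box and $3$ in the green box. Any other point has density $1$ if it lies vertically above an odd number of plates, and density $0$ otherwise. The quantiser colours $[\frac12-\eta,\frac12+\eta]$ white, $[\frac32,\frac52)$ blue, $[\frac52,\infty)$ green, and all other values black. The constant $\eta>0$ is fixed below.

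The sampled scene $\mathcal S^{\rm sa}$ gives the two boxes their colours. Elsewhere it is white on the plates and black off them.

Say that a plate *cuts* a pixel if it meets the interior of that pixel. The next lemma shows that averaging creates no additional white pixels at a crossing. It may delete a pixel from a row, but partners stay connected.

**Lemma 4.5.** *Consider two crossing plates in $\mathcal S^{\rm av}$.*

1. *A pixel cut by both plates does not have mean density $\frac12$.*
2. *Rows of the two plates contain equal or adjacent pixels only if they are partners.*
3. *Each row contains at most one pixel cut by the other plate. After these pixels are deleted, the union of two partners is connected.*
4. *A row without a partner can contain such a pixel only at a crossing of an X-plate and a Y-plate of different pitches.*

*Proof.* Use grid coordinates with the origin at the crossing of the spines. The projection of a plate to the $xy$-plane is a rectangle with even corners. Hence a pixel that is not cut by a plate lies, up to its boundary, either entirely above that plate or nowhere above it.

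The mean density of a pixel outside the markers is thus $(1\pm\mu)/2$. Here $\mu$ is the mean, over the pixel, of the product of the signs of the plane equations of the plates that cut it. Write the points of the pixel as $(x+x',y+y',z+z')$, where $x',y',z'$ are independent and uniform on $[-1,1]$.

*Case I: an X-plate of pitch $A$ and a Y-plate of pitch $B$ and sign $\sigma$.* The numbers $p=z-Ay$ and $q=z-\sigma Bx$ are even. The respective planes cut the pixel exactly when $|p|\le A-1$ and $|q|\le B-1$. If both do, then averaging first over $y'$ and $x'$ gives

$$\mu=\mathbb E\Big[\frac{p+z'}A\cdot\frac{q+z'}B\Big]=\frac{pq+1/3}{AB}\ne0.$$

This proves (1). Rows $t$ and $t'$ lie at heights $At$ and $Bt'$, which gives (2).

Along an X-row, $q$ changes in steps of $2B$. Along a Y-row, $p$ changes in steps of $2A$. So each row has at most one pixel cut by the other plane. For partners, these pixels are $(\sigma t',t,At)$ and $(\sigma t',t,Bt')$. Their neighbours within their rows are

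$$(\sigma t'\pm2,\,t,\,At)\qquad\text{and}\qquad(\sigma t',\,t\pm2,\,Bt').$$

Each of the first two is adjacent to each of the last two, which gives (3).

If $A=B$, the only candidate for deletion in row $t$ is $(\sigma t,t,At)$. The other plate cuts this pixel only if it also has a row $t$. This gives (4).

*Case II: an R-plate of pitch $A=B-\sigma$ and a Y-plate of pitch $B$ and sign $\sigma$.* Now put $p=z-x-Ay$ and $q=z-\sigma Bx$. Both are even, and the planes cut the pixel exactly when $|p|\le A$ and $|q|\le B-1$. Since $q-p=A(y-\sigma x)$, we have $p\equiv q\pmod{2A}$.

Suppose that both planes cut the pixel and $|q|\le A-2$. Then $p=q$. The mean over $y'$ of the first sign is $(q+z'-x')/A$. The second sign is $\operatorname{sgn}(\theta-\sigma x')$, where $\theta=(q+z')/B\in[-1,1]$. Averaging over $x'$ gives

$$\mathbb E_{x'}\operatorname{sgn}(\theta-\sigma x')=\theta,\qquad \mathbb E_{x'}\big[-x'\operatorname{sgn}(\theta-\sigma x')\big]=\frac\sigma2(1-\theta^2).$$

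Averaging over $z'$ then yields

$$A\mu=\frac{q^2+1/3}{B}+\frac\sigma2\Big(1-\frac{q^2+1/3}{B^2}\Big).$$

For $\sigma=1$ this is positive. For $\sigma=-1$ it vanishes only if $(3q^2+1)(2B+1)=3B^2$. That is impossible, because $2B+1$ is coprime to $B$ and greater than $3$.

The only other way in which both planes can cut the pixel is that $\sigma=1$ and $|p|=|q|=A=B-1$. They then cut off fractions of at most $1/A$ and $1/B$ of the pixel. So $|\mu|\ge1-2/A-2/B>0$. This proves (1).

On row $t$ of either plate we have $z-x=At$. This quantity differs by at most $4$ between adjacent pixels, which gives (2).

The rows with index $t$ consist of pixels $(\sigma t+2i,t,Bt+2i)$ and $(\sigma t,t+2i,Bt)$, respectively, with $i$ an integer. On the first we have $q=2i(1-\sigma B)$, and on the second $p=-2iA$. So only the pixel with $i=0$ can be cut by both plates, and this happens only if both have a row $t$. Each pixel of the first row with $i=\pm1$ is adjacent to each such pixel of the second. This gives (3) and (4). ∎

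A pixel cut by exactly one plate has mean density $\frac12$ precisely when its centre lies on that plate. A pixel cut by no plate has integer mean density. Moreover, the pitches are bounded by an absolute constant, and the values of the plane equations at the centre of a cut pixel are bounded integers. So all mean densities belong to one finite set, independent of the network and of $n$.

Fix a rational $\eta\in(0,\frac12)$ such that $\frac12$ is the only member of this set in the white window. By Lemma 4.5(1), the white pixels of $\mathcal S^{\rm av}_n$ are exactly the pixels of the rows, except those cut by two plates. In $\mathcal S^{\rm sa}_n$ they are all the pixels of the rows.

We can now describe the minimal models. Let $\mathcal M_0$ have one black point, one blue point, one green point and three white points $w_0,w_1,w_2$. The black point is adjacent to all the others. In addition, $w_1$ is adjacent to the green point and $w_2$ to the blue point. Let $\mathcal M_1$ be $\mathcal M_0$ with one more edge, from $w_2$ to the green point. The formula $\Phi_{\rm maze}$ is satisfied at a point of $\mathcal M_1$ and nowhere in $\mathcal M_0$.

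**Lemma 4.6.** *The minimal model of $\mathcal S^{\rm av}_n$, and that of $\mathcal S^{\rm sa}_n$, is $\mathcal M_1$ if the network accepts $n$ and $\mathcal M_0$ otherwise.*

*Proof.* By Lemma 4.5, partners are connected, and no other rows touch each other. A deleted pixel can separate the two parts of a row only at the crossing with unequal pitches in the chain of a contact. Both plates there have exactly two crossings, and the row concerned has no partner at this one. The deletion then merely detaches a dead end.

Following partners along each chain, we conclude that row $t$ of the bus of $v$ and row $t'$ of the bus of $w$ lie in one white region exactly when $(v,t)$ and $(w,t')$ are connected in $\Gamma_n$.

Next we show that the black pixels form a single region. Consider a horizontal $3\times3$ square of pixels whose centre is outside the markers. At most two plates or markers meet this square, and each contributes at most three non-black pixels. So the square contains a black pixel.

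It follows that every black pixel below the top layer has a higher black neighbour, unless it is directly below a marker. In that case it can first move sideways, since the surrounding part of its layer is black. Hence every black pixel is connected to the top layer, which is entirely black. The same count shows that every white pixel has a black neighbour. Each marker is a single region and is also adjacent to the black region.

Exactly one white region is adjacent to the blue box. It is adjacent to the green box if and only if the network accepts $n$. By Lemma 4.2(2), some white region is adjacent to green and not to blue. By Lemma 4.2(3), some white region is adjacent to neither.

White regions with the same neighbours are exchanged by an automorphism of the region graph, so they are equivalent. The three kinds are distinguished by $\zeta\,\mathit{blue}[\mathit{white}]$ and $\zeta\,\mathit{green}[\mathit{white}]$. This gives the stated quotient. ∎

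Lemmas 4.2 and 4.6 yield the main result.

**Theorem 4.7.** *There is a fixed quantiser with the following property. From a program for any total function $\beta:\mathbb N\to\{0,1\}$, one can construct a three-dimensional averaged scene with this quantiser and densities in $\{0,1,2,3\}$ whose minimal model at every resolution $n$ is*

$$\mathcal M_{\beta(\kappa(n))}.$$

*Here $\kappa$ is non-decreasing and maps the powers of two onto $\mathbb N$. One can also construct a three-dimensional sampled scene with the same minimal models.*

### 4.3. Solid sampled scenes

The plates of $\mathcal S^{\rm sa}$ have no thickness. By Theorem 3.2, some lower-dimensional part is unavoidable for sampled scenes of dimension three. With one more dimension we can thicken the plates and still isolate a copy of the construction in one slice of the image.

**Lemma 4.8.** *From $\mathcal S^{\rm sa}$ one can construct a solid sampled scene of dimension four and an integer $L$ such that $\Phi_{\rm maze}$ has the same verdict in both scenes for all $n>L/2$.*

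*Proof.* Let $W$ be the union of the plates. Let $P$ be the end of the spine of the bus of $s$ with the larger $x$-coordinate, and put $b=(1,1,5)$. For $0\le m\le2n$, the point $2nP+mb$ has distance at least $m$ from $2nW$. For odd $m$ it is a pixel. It is adjacent to a white pixel only if $m=1$, and then only to row $1$ of the bus of $s$.

Choose $v'\in\mathbb Z^3$ with $a\cdot v'\ne0$ for the primitive integer normal $a$ of every plate. Choose an odd prime $L$ greater than $4\|v'\|$, than $\|2v'+b\|$ and than all $|a\cdot v'|$. Put $v=2v'/L$, so that $\|v\|<\frac12$.

Write the points of the new scene as $(x,w)$, with $x$ in a large box and $0\le w\le1$, and let $r=x-wv$. For a small rational $\varepsilon$ with $0<\varepsilon\le1/(8L)$, colour a point by the first of the following rules that applies:

- green, if $r$ lies in the green box;
- white, if $\operatorname{dist}(r,W)\le\varepsilon w$;
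- blue, if $\|r-P-(w/L)b\|\le\varepsilon w$;
- black otherwise.

Each of the first three conditions defines a finite union of closed, four-dimensional rational polytopes. Hence the scene is solid. In grid coordinates the rules are the same, with $W$, $P$ and the green box multiplied by $2n$.

The values of $r$ at adjacent pixels differ by less than $3$. If a blue pixel in slice $w$ is adjacent to a white pixel, the triangle inequality gives

$$w/L\le\varepsilon w+3+\varepsilon(w+2)\le3+w/(2L).$$

Hence $w\le6L$.

At a pixel, $r$ lies in $\frac1L\mathbb Z^3$. A point of this lattice outside $2nW$ violates, for each plate, one of its defining integer constraints by at least $1/L$. Its distance from $2nW$ is therefore bounded below by a computable positive constant independent of $n$. Choose $\varepsilon$ so small that, for pixels with $w\le7L$, the white and blue conditions become

$$r\in2nW\qquad\text{and}\qquad r=2nP+(w/L)b.$$

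The first implies that $2w(a\cdot v')/L$ is an integer for some normal $a$. The second implies that $(w/L)(2v'+b)$ is an integer vector. In both cases $L$ divides $w$.

In a slice $w=mL\le7L$, with $m$ odd, the white pixels are those of $\mathcal S^{\rm sa}_n$ translated by the even vector $2mv'$. The only blue pixel is the translate of $2nP+mb$. So exactly one white region is adjacent to blue. It lies in slice $L$, and it is the translate of the region containing row $1$ of the bus of $s$.

Finally, the green box has even corners in grid coordinates, and $\|2v\|<1$. So the green pixels of the slices $L\pm2$ have the same positions $x$ as those of slice $L$. The white region is therefore adjacent to green exactly when its original is. ∎

**Corollary 4.9.**

1. *Convergence of the verdict is $\Sigma^0_2$-complete for averaged scenes and for sampled scenes in each dimension $d\ge3$, and for solid sampled scenes in each dimension $d\ge4$. This already holds for the fixed formula $\Phi_{\rm maze}$.*
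2. *For averaged scenes and for sampled scenes in each dimension $d\ge3$, it is $\Sigma^0_2$-complete to decide whether the minimal models are eventually isomorphic.*
3. *For the scenes in (2), no algorithm computes a resolution from which the minimal model is constant, even under the promise that it changes at most once.*

*Proof.* Images, verdicts and minimal models are computable from the scene and $n$. So the problems in (1) and (2) belong to $\Sigma^0_2$.

Finiteness of a computably enumerable set is $\Sigma^0_2$-complete [Soa87]. Given an enumeration, put $\beta(2i)=1$ if a new element appears at step $i$, and let $\beta$ be $0$ everywhere else. Then $\beta$ is eventually constant exactly when the set is finite. Theorem 4.7 and Lemma 4.8 give hardness in the lowest dimensions. Taking the product of a scene with $[0,1]$ raises its dimension and preserves both its region graphs and its solidity.

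For (3), let $\beta(i)=1$ if a given Turing machine halts within $i$ steps, and $\beta(i)=0$ otherwise. The minimal model changes at most once. Computing it at a sufficient resolution would decide the halting problem. ∎

## 5. Spectra in Unrestricted Dimension

Theorem 4.7 prescribes the verdicts up to repetitions. If the dimension may grow, we can prescribe the verdict at every single resolution, subject only to a bound on space.

**Theorem 5.1.** *For a set $S$ of positive integers, the following are equivalent.*

1. *$S=\mathrm{Spec}(\mathcal S,\Phi)$ for some sampled scene $\mathcal S$, of any dimension, and some formula $\Phi$.*
2. *$S=\mathrm{Spec}(\mathcal S,\Phi_{\rm maze})$ for some sampled scene $\mathcal S$.*
3. *$S$, written in binary, is decidable in deterministic linear space.*

*Proof.* Clearly (2) implies (1).

(1) ⇒ (3). The image $\mathcal S_n$ has polynomially many pixels in $n$, and colours and adjacency are computable in space $O(\log n)$. Connectivity in undirected graphs is decidable in deterministic logarithmic space [Rei08]. By induction on the fixed formula, satisfaction at a pixel is decidable in space $O(\log n)$, and so is the verdict.

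(3) ⇒ (2). The unary version of $S$ is in deterministic logarithmic space. It is therefore accepted by a deterministic two-way finite automaton with several heads [Har72]. Regard the heads as counters $c_2,\dots,c_k\in\{0,\dots,n-1\}$, and record visits to the end markers in the finite control. We obtain a deterministic machine with increments, decrements, and tests for $0$ and $n-1$. It starts in a state $s$ with empty counters, and it reaches a halting state $f$ with empty counters exactly when $n\in S$. By inserting empty instructions, we may assume that its control graph has maximum degree three, and that $s$ and $f$ are leaves attached by empty instructions.

Use registers $t_1=1$ and $t_j=2c_j+1$. An increment replaces $t_j$ by $t_j+2t_1$, and a decrement is an increment edge traversed backwards. The two outcomes of a test for $0$ are $t_j\le t_1$ and $t_j\ge3t_1$. Those of a test for $n-1$ are $t_j+t_1\ge2n$ and $t_j+3t_1\le2n$. Thus each edge applies exactly when $t/(2n)$ lies in a closed rational polytope $G\subseteq[0,1]^k$ that does not depend on $n$.

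Draw the control graph in $\mathbb Z^{3k}$, with its edges as axis-parallel polygonal paths that meet only at common end vertices. Group the coordinates in triples. By adding detours, arrange that the path of an increment of $t_j$ contains three consecutive segments in the three directions of the $j$-th triple. Magnify the drawing so that its segments are long and disjoint segments are far apart.

To each endpoint $P$ of a segment attach a linear map $U_P$. By default this is

$$U(t)=(3t_1,5t_1,7t_1,\ \dots,\ 3t_k,5t_k,7t_k).$$

On the three special segments of an increment, replace $t_j$ by $t_j+2t_1$ in one coordinate at a time, namely the coordinate along the segment. From then on, that path carries $U$ applied to the updated registers.

Replace each segment $PP'$ of an edge with polytope $G$ by the union of the segments from $P+U_P(g)$ to $P'+U_{P'}(g)$, for $g\in G$. All these segments are parallel to $PP'$, and their union is a rational polytope. Colour these polytopes white.

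In grid coordinates, put $t=2ng$. The segment with parameter $t$ contains pixels exactly when $t$ is an odd vector. To see this, note that at least two coordinates of each triple are constant along the segment, and that their multipliers are odd and coprime. The first triple forces $t_1$ to be an odd integer. The $j$-th triple then does the same for $t_j$. Conversely, if $t$ is odd, the segment carries a connected row of pixels that includes both its endpoints.

Consider two rows that belong to the same segment of the drawing, or to segments with a common endpoint $P$. Parametrise both by means of $U_P$. If their parameters agree, they share a pixel. Otherwise, let $j$ be the least index at which the parameters differ. Some coordinate of the $j$-th triple is constant on both rows, and its two values differ by at least $6$. So these rows are not adjacent. White connectivity is therefore undirected connectivity between configurations of the machine, and it preserves $t_1$.

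At the leaf $P$ that represents $s$, let $e$ be the outward unit direction of its segment, and put $b=U(1,\dots,1)+2e$. Colour $\{P+\lambda b:0<\lambda\le1\}$ blue. Its pixels are the points $2nP+mb$ with $m$ odd. Such a pixel can be adjacent only to the row with parameter $(m,\dots,m)$, and it lies at distance $2m$ beyond the end of that row. Hence blue is adjacent only to the row with parameter $(1,\dots,1)$. Mark $f$ in green in the same way, and colour everything else black.

The verdict of $\Phi_{\rm maze}$ is now positive exactly when the initial configuration is connected to the accepting one. By (D), this holds exactly when $n\in S$. ∎

## 6. Conclusions and Future Work

We have determined the dimensions in which convergence of spatial model checking is decidable for rational polyhedral scenes. In the plane, the verdicts at all resolutions have a computable finite description. Solid sampled planar scenes even have only finitely many minimal models, in line with the experiments of [CGL+26].

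For three-dimensional images with partial-volume effects, no algorithm computes a sufficient resolution, even from an exact description of the object. A small minimal model gives no guarantee either. The models of Theorem 4.7 have six points, and they can agree over an arbitrarily long range of resolutions before changing.

The scenes used for the lower bounds are aligned with the grid, and the intensity window is narrow. Our proofs do not cover randomly rotated scenes, curved scenes or wide windows. It would be useful to identify conditions on scenes and thresholds under which convergence is guaranteed at a computable rate. It also remains open whether stabilisation of the minimal model is decidable for all scenes covered by Theorem 3.2.
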